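# Limits of Exact Alignment: Classifying Target Rules for Conflict-Resolved Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-resolved aggregation (CRAFT) projects a reference direction onto equality constraints that prescribe its alignment with each client. Its convergence theorem assumes bounded updates, and the design of better references and targets was left open. We study these choices for smooth, strongly convex clients with exact gradients and a common minimizer.

For memoryless, locally Lipschitz target rules under full participation, we prove a dichotomy. Either the method converges on every instance with suitable step sizes, or some instance has an open set of starting points that traps every feasible run whose objective never exceeds its initial value. With three or more clients and targets computed from losses and gradient norms, only targets proportional to the losses avoid such traps on quadratics. None avoids them on general losses.

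For CRAFT's own targets, provided no cohort consists of equally weighted clients, we construct nearly identical quadratics on which every feasible step moves away from the optimum. This holds for every reference, step size and cohort. Under full participation, once two weights differ by a factor above $\kappa^2$, feasible runs with nonsummable steps diverge on *every* instance with condition number $\kappa$. This threshold is sharp.

## 1 Introduction

In federated learning, a server combines client updates into one shared model [2]. Because an averaged update can increase the loss of some clients, conflict-aware methods seek a direction that is positively aligned with all of them.

One way to obtain such a direction is to prescribe the alignments and solve a linear system. IMTL-G [4] and ConFIG [3] require equal projections onto the normalized gradients. CRAFT, due to Wang, Liu and Thuerey [1], requires projections equal to the client weights and selects the solution nearest to a reference. Its authors prove an $\mathcal O(1/\sqrt T)$ stationarity bound when the system is feasible and the updates are bounded. They regard rank deficiency as a degenerate event, and they propose other references and adaptive targets as future work.

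A small example shows the difficulty. Take $f_i(x,y)=\frac12(x^2+h_iy^2)$ with $h=(1.3,1.2)$ and weights $\rho=(2/3,1/3)$. At every $\theta=(x,y)$ we have $\theta=3\nabla f_2-2\nabla f_1$. CRAFT's constraints $\langle\nabla f_i,g\rangle=\rho_i\|\nabla f_i\|$ therefore force
$$\langle\theta,g\rangle=\|\nabla f_2\|-\tfrac43\|\nabla f_1\|\le-\tfrac13\|\theta\|.$$
The step $\theta-\eta g$ helps both clients to first order, yet it increases the distance to their common minimizer by at least $\eta/3$. The reference plays no role in this calculation.

In this paper, we determine how far the obstruction extends for smooth, strongly convex clients with a common minimizer. The negative results below concern runs that satisfy the constraints.

- **A classification of target rules.** Under full participation, a memoryless, locally Lipschitz rule is free of traps exactly when its constraints remain solvable at rank-deficient configurations. Here a trap confines all runs that never exceed their initial objective value. We list all trap-free rules that use only losses and gradient norms (Theorem 4.1, Corollary 4.2).
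- **Divergence for every reference.** If no cohort has all weights equal, CRAFT can be repelled from the optimum in every round, even with client sampling, full-batch local steps and layer-wise projection (Theorem 4.3). Under full participation, repulsion also occurs for every scale-free rule that applies one formula to each client's loss and gradient norm, except multiples of the loss (Theorem 4.5).
- **Sharp thresholds.** Under full participation, equal targets converge with suitable steps for two clients and can be repelled everywhere for three (Theorem 4.6). For data-proportional targets, the weight ratio above which all instances fail is exactly $\kappa^2$ (Theorem 4.7).

## 2 Related work

**Conflict mitigation.** Quinton and Rey [5] compare aggregators through properties of a single update and show that IMTL-G can produce conflicts. Hu, Ho and Yu [6] prove convergence for non-conflicting directions in the convex hull of the gradients. Pseudoinverse directions need not lie in that hull, even after rescaling. Hattler, Liu and Thuerey [7] study conflicts that appear when an optimizer modifies the ConFIG direction. In our examples, the applied update satisfies every alignment constraint exactly.

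**Impossibility results for aggregation.** Boudou et al. [8] prove that only positively affine aggregation preserves monotonicity of the update operator. For a broad class of other rules, they find a cone of points at which one step moves away from an equilibrium. Our lower bounds control entire trajectories, for all references at once. Our classification also identifies non-affine rules that do converge.

**Singular linearizations.** Powell [9], Wächter and Biegler [10], and Byrd, Marazzi and Nocedal [11] showed that methods enforcing linearized equations can stall away from a solution. We borrow from [10] the strategy of deriving an invariant from the equations alone, so that it applies to every choice of solution. Those works concern Newton-type right-hand sides. We allow an arbitrary rule for the right-hand side and build the obstruction from strongly convex losses with a common minimizer. The exceptional rule in our classification is the familiar Polyak step [12], viewed as Newton–Raphson on the equations $f_i=0$ as in [13]. Our contribution concerning that rule is its uniqueness.

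## 3 Problem setup and preliminaries

### 3.1 Federated optimization with a common minimizer

There are $N\ge2$ losses on $\mathbb R^d$ and positive weights $\rho_i$ summing to one. The objective is $F=\sum_i\rho_if_i$.

Let $\mathcal C$ be the class of instances in which all $f_i$ are $\mu$-strongly convex and $L$-smooth for some $0<\mu\le L$, and all attain the minimum value $0$ at the same point. We translate this point to the origin and write $\kappa=L/\mu$. Let $\mathcal Q\subset\mathcal C$ consist of the quadratic instances $f_i(\theta)=\frac12\theta^\top H_i\theta$.

Write $\ell_i(\theta)=f_i(\theta)$ and $n_i(\theta)=\|\nabla f_i(\theta)\|$, and let $J(\theta)$ have rows $\nabla f_i(\theta)^\top$. Vector inequalities are coordinatewise. Since $(J(\theta)\theta)_i\ge\mu\|\theta\|^2$, a common descent direction exists at every $\theta\ne0$. Averaging the gradients converges linearly with step size $1/L$.

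A common minimizer is the natural setting for the theorem of [1]. Indeed, CRAFT's constraints and $\|g\|\le G$ imply $\sum_i\rho_i^2n_i=\langle\nabla F,g\rangle\le G\|\nabla F\|$. With bounded updates, $\nabla F$ can tend to zero only if every client gradient does.

### 3.2 Target rules and aligned runs

Unless stated otherwise, all clients participate and upload one exact gradient. Normalization is exact, as in the analysis of [1]. Define the open set
$$\Omega=\{(\ell,J)\in\mathbb R^N\times\mathbb R^{N\times d}:\ \ell>0,\ Jv>0\text{ for some }v\}.$$
A **target rule** is a locally Lipschitz map $\varphi:\Omega\to(0,\infty)^N$. We abbreviate $\varphi(\ell(\theta),J(\theta))$ to $\varphi(\theta)$. The alignment constraint is $Jg=\varphi$, so the target for the $i$th normalized gradient is $\varphi_i/n_i$. Three examples are:

- *data-proportional targets* $\varphi_i=\rho_in_i$, used by CRAFT;
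- *equal targets* $\varphi=n$, used up to scale by ConFIG and by the CRAFT-Equal variant of [1];
- *Polyak targets* $\varphi=\ell$.

When the constraint is feasible, projecting a reference $\hat g$ onto it gives
$$g=J^\dagger\varphi+(I-J^\dagger J)\hat g.\tag{3.1}$$
An **aligned run** is a finite or infinite sequence, started at $\theta_0\neq0$ and stopped if it reaches $0$, with
$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad \eta_t\ge0,\qquad J(\theta_t)g_t=\varphi(\theta_t).\tag{3.2}$$
This covers all references and step sizes, including those chosen with full knowledge of the instance. Norm clipping and ConFIG's rescaling are absorbed into $\eta_t$. A run is **safe** if $F(\theta_t)\le F(\theta_0)$ for all $t$.

A rule is **$\mathcal C$-consistent** if $\varphi(\ell,J)\in\operatorname{Range}(J)$ throughout $\Omega$. It is **$\mathcal Q$-consistent** if this holds whenever $\ell\in\operatorname{Range}(J)$. For $d\ge N$, both conditions concern only rank-deficient matrices, which form a set of measure zero.

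## 4 The limits of exact alignment

We state the results here and prove them in Appendix A.

### 4.1 Classification of target rules

**Theorem 4.1 (Convergence or Trapping).** *Fix $d\ge N\ge2$, weights $\rho$, a target rule $\varphi$, and a class $\mathcal K\in\{\mathcal C,\mathcal Q\}$.*

*(a) Suppose $\varphi$ is $\mathcal K$-consistent. On every instance in $\mathcal K$, the constraints are feasible at every $\theta\ne0$. For any starting point and any references with $\|\hat g_t\|\le1$, the update (3.1) with*
$$\eta_t=\frac{\min_i\varphi_i(\theta_t)}{L\|g_t\|^2}$$
*decreases every loss in every round and converges to the minimizer.*

*(b) Suppose $\varphi$ is not $\mathcal K$-consistent, and let $\varepsilon\in(0,1)$. There are an instance in $\mathcal K$ and open balls $B_0\subset B$ such that $J$ has rank $N$ almost everywhere in $B$, and every safe aligned run from $B_0$ stays in $B$ and satisfies*
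$$f_i(\theta_t)\ge(1-\varepsilon)f_i(\theta_0)>0\qquad\text{for all }i,t.$$

Call a rule **angle-blind** if it depends only on $(\ell,n)$. Such a rule may still use client identities and weights, and it may couple all clients. Write $x\propto y$ when $x$ is a positive multiple of $y$.

**Corollary 4.2 (Angle-Blind Rules).** *For $d\ge N$, the consistent angle-blind rules are exactly the following.*

| | Quadratic losses $\mathcal Q$ | General losses $\mathcal C$ |
|---|---|---|
| $N=2$ | $\varphi\propto n$ whenever $\ell\propto n$ | $\varphi\propto n$ everywhere |
| $N\ge3$ | $\varphi\propto\ell$ everywhere | none |

**Sketch of the proof.** One inconsistent configuration can be extended to losses whose gradients obey a fixed linear relation on a whole ball. A small perturbation restores full rank and turns that relation into a linear functional that no aligned step can decrease. A safe run is then confined to a small cap of a sublevel set of $F$.

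**Interpretation.** Convergence on all instances is decided by the rank-deficient configurations, even for runs that never visit one. With three or more general losses, a trap-free rule must use gradient information beyond the norms. Such rules exist. One is $\varphi=Jg(J)$, where $g(J)$ maximizes $\sum_i\log(Jg)_i-\frac12\|g\|^2$. This is the bargaining direction of [14], which is smooth in $J$ by the implicit function theorem.

### 4.2 Divergence with data-proportional targets

The remaining results do not assume that runs are safe.

We first consider the layer-wise algorithm of [1] with full-batch local training. In round $t$, each client in a cohort $S_t$ of size $m$ uploads its displacement after $K_i$ gradient steps of size $\eta_l$. In each parameter group, the server requires inner product $\rho_i/\sum_{j\in S_t}\rho_j$ with the $i$th normalized upload. CRAFT's own reference is zero initially and is afterwards the previous update, normalized in each group.

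**Theorem 4.3 (Repulsion of CRAFT).** *Let $2\le m\le N$, and suppose no $m$ clients all have the same weight. Fix $\eta_l>0$, integers $K_i\ge1$, parameter groups of size at least $m$, and $\varepsilon>0$. There is an instance in $\mathcal Q$ with $\kappa\le1+\varepsilon$ and the following properties.*

*(a) For every $\theta_0\ne0$ and all cohorts, references and step sizes $\eta_t\ge0$, feasibility of the first $T$ rounds implies*
$$\|\theta_T\|\ge\|\theta_0\|+\sum_{t<T}\eta_t.$$

*(b) Fix $\theta_0$ with no zero coordinate, and use CRAFT's own reference and a constant step size $\eta$. For all but countably many $\eta>0$, every constraint matrix has full row rank, for every sequence of cohorts.*

With the horizon-dependent step size $\eta=\Theta(1/\sqrt T)$ of [1], part (a) gives $\frac1T\sum_{t<T}\|\nabla F(\theta_t)\|^2=\Omega(T)$ on feasible runs. Nonconvergence persists when the gradients are bounded.

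**Corollary 4.4 (Bounded Updates Cannot Be Dropped).** *Suppose $d\ge N$ and the weights are not all equal. Consider CRAFT with its own reference, full participation, one local step and one parameter group. There are nonnegative, convex, smooth losses with bounded gradients, a starting point, and $c>0$ such that, for all but countably many constant step sizes, every round is feasible and $\|\nabla F(\theta_t)\|\ge c$ for all $t$.*

These losses satisfy every hypothesis of [1, Theorem A.4] other than the assumed bound on $\|g_t\|$.

### 4.3 Divergence with equal and loss-dependent targets

**Theorem 4.5 (Repulsion of Scale-Free Rules).** *Let $\varphi_i=\psi(\ell_i,n_i)$, where $\psi$ is positive and locally Lipschitz and, for some $k\in\mathbb R$, satisfies $\psi(c^2\ell,cn)=c^k\psi(\ell,n)$ for all $c>0$. Suppose $\psi$ is not a constant multiple of $\ell$. For every $\varepsilon>0$, there are $N$, $d$ and an instance in $\mathcal Q$ with $\kappa\le1+\varepsilon$ such that $J$ has rank $N$ almost everywhere and every aligned run satisfies*
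$$\|\theta_{t+1}\|\ge\|\theta_t\|+\eta_t\|\theta_t\|^{k-1}.$$
*In particular, $\|\theta_t\|\to\infty$ if $\sum_t\eta_t=\infty$. For $\psi=\ell^an^b$ with $(a,b)\ne(1,0)$, one can take $N=4$ and any $d\ge4$.*

This includes equal targets and every reweighting of them by a power of the loss. On the instances we construct, Polyak targets with $\hat g=0$ and $\eta=2$ reach the minimizer in one round.

For two clients, equal targets converge by Theorem 4.1(a) and Corollary 4.2. One more client is enough for repulsion. Write $\|\theta\|_M^2=\theta^\top M\theta$.

**Theorem 4.6 (Three Clients with Equal Targets).** *Let $N=3$, $d\ge3$, $\varphi=n$ and $\varepsilon>0$. There are an instance in $\mathcal C$ with $\kappa\le1+\varepsilon$, a matrix $M\succ0$ and $c>0$ such that $J$ has rank three almost everywhere and every aligned run satisfies $\|\theta_{t+1}\|_M\ge\|\theta_t\|_M+c\eta_t$.*

In both constructions, the rank-deficient points are the zeros of a nonzero polynomial. Given a full-rank iterate and its update direction, only finitely many step sizes lead to such a point. Infinite aligned runs with nonsummable steps therefore exist from almost every start.

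### 4.4 A sharp threshold for weight imbalance

Sufficiently unequal weights make a special construction unnecessary.

**Theorem 4.7 (Imbalance Threshold).** *Let $\varphi_i=\rho_in_i$ and $r=\rho_1/\rho_2\ge1$.*

*(a) If $r>\kappa^2$, then on every instance in $\mathcal C$ with condition number $\kappa$, every aligned run satisfies*
$$\|\theta_T\|\ge\sqrt\beta\,\|\theta_0\|+\beta\sqrt{\rho_1\rho_2}\sum_{t<T}\eta_t,\qquad\beta=\frac{\sqrt r-\kappa}{\kappa\sqrt r-1}.$$

*(b) If $N=2$ and $r<\kappa^2$, some instance in $\mathcal Q$ with $d=4$ and condition number $\kappa$ has an aligned run with full-rank constraints and bounded updates that converges geometrically.*

**Corollary 4.8 (IID Regression).** *Two clients hold independent standard Gaussian covariates in $\mathbb R^d$, labeled without noise by the same linear model, and use the mean squared loss. Suppose $|\mathcal D_1|\ge2|\mathcal D_2|$ and $|\mathcal D_2|\ge600d$. With probability at least $1-4e^{-d/2}$, every aligned run with data-proportional targets and nonsummable steps diverges to infinity.*

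## 5 Conclusions and limitations

Exact alignment can prevent convergence even when clients are nearly identical and share a minimizer. Changing the reference cannot remove the obstruction, and Theorem 4.1 identifies the memoryless target rules that do.

The obstruction comes from using equalities. Suppose they are relaxed to $\langle\nabla f_i,g\rangle\ge\rho_in_i$, in the spirit of [16]. On $\mathcal C$, the vector $\kappa\theta/\|\theta\|$ is then always feasible. Since projection is nonexpansive, a reference of norm at most one yields $\|g\|\le1+\kappa$.

Several limitations remain. The general classification concerns safe runs, and we remove that restriction only for the rules in Sections 4.2–4.4. We do not treat targets with memory, minibatch noise, regularized pseudoinverses, or least-squares steps at exactly infeasible points. Client sampling is covered only by Theorem 4.3. These results do not contradict the neural-network experiments in [1].

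## Appendix A Technical details of the theoretical analysis

We first record two supporting lemmas and then prove the results in the order stated.

### A.1 Supporting lemmas

**Lemma A.1 (Repulsion).** *If $M\succ0$, $\theta\ne0$ and $\langle M\theta,g\rangle\le-c\|\theta\|_M$, then $\|\theta-\eta g\|_M\ge\|\theta\|_M+c\eta$ for every $\eta\ge0$.*

*Proof.* By Cauchy–Schwarz, $\|\theta-\eta g\|_M\ge\langle M\theta,\theta-\eta g\rangle/\|\theta\|_M$. ∎

The next lemma restores full rank while prescribing one combination of the Hessians.

**Lemma A.2 (Full-Rank Perturbation).** *Let $d\ge N$, let $H_1,\dots,H_N$ and $M\ne0$ be symmetric $d\times d$ matrices, and let $\lambda\in\mathbb R^N$ be nonzero. There are symmetric $E_i$ with $\sum_i\lambda_iE_i=M$ such that, for all sufficiently small $\delta>0$, the vectors $(H_i+\delta E_i)\theta$ are linearly independent for almost every $\theta$.*

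*Proof.* Choose $v$ with $Mv\ne0$. Some injective linear map $\mathbb R^N\to\mathbb R^d$ sends $\lambda$ to $Mv$. Its columns $e_i$ are independent and satisfy $\sum_i\lambda_ie_i=Mv$.

Fix $j$ with $\lambda_j\ne0$. For $i\ne j$, choose a symmetric $E_i$ with $E_iv=e_i$, and define $E_j$ by $\sum_i\lambda_iE_i=M$. Then $E_jv=e_j$ as well.

The Gram determinant of the vectors $H_iv+\delta e_i$ is a polynomial in $\delta$ whose leading coefficient is the Gram determinant of the $e_i$. It is therefore nonzero for all small $\delta>0$. For such $\delta$, the Gram determinant of the vectors $(H_i+\delta E_i)\theta$ is a polynomial in $\theta$ that does not vanish at $v$. ∎

### A.2 Classification of target rules

*Proof of Theorem 4.1(a).* For $\theta\ne0$ we have $(\ell(\theta),J(\theta))\in\Omega$. For quadratics we also have $\ell(\theta)=J(\theta)\theta/2$. Consistency therefore gives feasibility.

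We next bound the updates on any compact set $K$ with $0\notin K$. The image of $K$ under $(\ell,J)$ has a compact neighborhood $\Gamma\subset\Omega$, on which $\varphi$ is Lipschitz. Fix $\theta\in K$, and let $\sigma>0$ be a singular value of $J=J(\theta)$ with unit left and right singular vectors $a$ and $b$. Set
$$J'=J-\sigma ab^\top,\qquad \ell'=\begin{cases}\ell(\theta),&\mathcal K=\mathcal C,\\ J'\theta/2,&\mathcal K=\mathcal Q.\end{cases}$$
The pair $(\ell',J')$ is within $\mathcal O(\sigma)$ of $(\ell(\theta),J)$, uniformly on $K$. It thus lies in $\Gamma$ whenever $\sigma\le\sigma_0$, for some $\sigma_0>0$ independent of $\theta$.

Since $a^\top J'=0$, consistency gives $a^\top\varphi(\ell',J')=0$. The Lipschitz property then yields $|a^\top\varphi(\theta)|\le C\sigma$. After enlarging $C$, the same bound holds for $\sigma>\sigma_0$, because $\varphi$ is bounded on $K$. The singular value decomposition gives $\|J^\dagger\varphi\|\le C\sqrt N$. By (3.1), $\|g\|\le1+C\sqrt N$ on $K$.

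Smoothness and the choice of $\eta_t$ give
$$f_i(\theta_{t+1})\le f_i(\theta_t)-\eta_t\varphi_i(\theta_t)+\frac L2\eta_t^2\|g_t\|^2\le f_i(\theta_t)-\frac{\min_j\varphi_j(\theta_t)^2}{2L\|g_t\|^2}.$$
If $F(\theta_t)$ had a positive limit, the run would stay in a compact set avoiding $0$. The decrease per round would then be bounded below by a positive constant, which is impossible. Hence $F(\theta_t)\to0$ and $\theta_t\to0$. ∎

*Proof of Theorem 4.1(b).* Let $(\bar\ell,\bar J)$ violate consistency, and let $p_i^\top$ be the rows of $\bar J$. There is $\lambda$ with
$$\sum_i\lambda_ip_i=0,\qquad\lambda^\top\varphi(\bar\ell,\bar J)<0.$$

**Step 1: realizing the configuration.** Choose $v$ with $\bar Jv=2\bar\ell$ if $\mathcal K=\mathcal Q$, and with $\bar Jv>2\bar\ell$ if $\mathcal K=\mathcal C$. Put $c_i=\langle p_i,v\rangle>0$, so that $\lambda^\top c=0$. Let $P$ be the orthogonal projector onto $v^\perp$, and define
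$$R=\sum_i\lambda_i\frac{p_ip_i^\top}{c_i},\qquad H_i=\frac{p_ip_i^\top}{c_i}+\Lambda c_iP-\frac{\lambda_i}{\|\lambda\|^2}R.$$
Since $Rv=0$, we have $R=PRP$. For a large scalar $\Lambda$, it follows that $H_i\succeq p_ip_i^\top/c_i+P\succ0$. Direct substitution gives
$$H_iv=p_i,\qquad\sum_i\lambda_iH_i=0.$$

Let $q_i(\theta)=\frac12\theta^\top H_i\theta$, so $q_i(v)=c_i/2$. If $\mathcal K=\mathcal Q$, set $f_i^0=q_i$.

If $\mathcal K=\mathcal C$, then $0<\bar\ell_i<c_i/2$. We can therefore choose a smooth, positive, nondecreasing function $h_i'$ on $[0,\infty)$ that equals $1$ from some point below $c_i/2$ onward and has $\int_0^{c_i/2}h_i'=\bar\ell_i$. Put $h_i(s)=\int_0^sh_i'$ and $f_i^0=h_i\circ q_i$. The Hessian of $f_i^0$ is
$$h_i'(q_i)H_i+h_i''(q_i)\nabla q_i\nabla q_i^\top.$$
It is at least $h_i'(0)H_i$, and it is bounded because $h_i''$ has compact support.

In both cases, $(f_i^0)$ belongs to $\mathcal K$, $f_i^0(v)=\bar\ell_i$, and $\nabla f_i^0(\theta)=H_i\theta$ near $v$.

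**Step 2: creating an invariant.** Let $w=\sum_i\rho_ip_i$, so $\langle w,v\rangle>0$. Apply Lemma A.2 with $M=ww^\top$, and set
$$f_i(\theta)=f_i^0(\theta)+\frac\delta2\theta^\top E_i\theta.$$
For small $\delta$, this instance lies in $\mathcal K$ with a strong convexity constant $\mu$ independent of $\delta$. By continuity, there is a ball $B$ centered at $v$ such that, for all small $\delta$ and all $\theta,\theta'\in B$,
$$\nabla f_i^0(\theta)=H_i\theta,\quad\langle w,\theta\rangle>0,\quad\lambda^\top\varphi(\theta)<0,\quad f_i(\theta')\ge(1-\varepsilon)f_i(\theta)>0.$$
Lemma A.2 gives full rank almost everywhere in $B$. If $\theta_t\in B$, summing the constraints with coefficients $\lambda_i$ gives
$$\delta\langle w,\theta_t\rangle\langle w,g_t\rangle=\lambda^\top\varphi(\theta_t)<0.$$
Hence $\langle w,\theta_{t+1}\rangle\ge\langle w,\theta_t\rangle$, whatever the step length.

**Step 3: confinement.** Suppose a safe run has $\theta_0,\dots,\theta_t\in B$, and put $\Delta=\theta_{t+1}-\theta_0$. Step 2 gives $\langle w,\Delta\rangle\ge0$. By safety and strong convexity,
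$$0\ge\langle\nabla F(\theta_0),\Delta\rangle+\frac\mu2\|\Delta\|^2\ge-\|\nabla F(\theta_0)-w\|\,\|\Delta\|+\frac\mu2\|\Delta\|^2.$$
Thus $\|\Delta\|\le2\|\nabla F(\theta_0)-w\|/\mu$. This bound is independent of $t$ and tends to zero as $(\delta,\theta_0)\to(0,v)$. For small $\delta>0$ and a small ball $B_0$ around $v$, it forces $\theta_{t+1}\in B$ whenever $\theta_0\in B_0$. Induction completes the proof. ∎

*Proof of Corollary 4.2.* The rank-one matrices occurring in $\Omega$ are exactly $J=nu^\top$ with $n>0$ and $\|u\|=1$. Their range is spanned by $n$. For $N=2$ there are no other rank-deficient matrices in $\Omega$, which gives the first row.

Let $N\ge3$. A rule with $\varphi\propto\ell$ is $\mathcal Q$-consistent by definition. Conversely, fix positive vectors $\ell,n$ and choose $s>0$ with $s\ell<n$. For any signs, put $y_i=\pm(n_i^2-s^2\ell_i^2)^{1/2}$, and let $J$ have columns $s\ell,y,0,\dots,0$. Then $(\ell,J)\in\Omega$, the row norms are $n$, and $\ell\in\operatorname{Range}(J)$.

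A $\mathcal Q$-consistent rule therefore has $\varphi(\ell,n)\in\operatorname{span}(\ell,y)$ for every choice of signs. If $\varphi(\ell,n)$ were not proportional to $\ell$, all these vectors $y$ would lie in the plane spanned by $\ell$ and $\varphi(\ell,n)$. But they span $\mathbb R^N$, a contradiction.

Finally, $\mathcal C$-consistency requires both $\varphi\propto\ell$ and, from the rank-one matrices, $\varphi\propto n$. These are incompatible when $\ell$ and $n$ are not proportional. ∎

### A.3 Data-proportional targets

*Proof of Theorem 4.3.* **Construction.** Choose $z_i=(z_{i,0},\dots,z_{i,m-1})\in\mathbb R^m$ with $z_{i,0}=1$ and $z_{i,1}=2+\rho_i$, such that any $m$ of these vectors are independent. This is possible because, on each cohort, the first two columns are independent. Each of the finitely many determinants is thus a nonzero polynomial in the remaining entries.

Let $D=\operatorname{diag}(1,\dots,d)$ and $c_i=1-2^{-K_i}$. For small $\delta>0$, define
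$$A_i=I+\delta\sum_{k=1}^{m-1}z_{i,k}D^k,\qquad H_i=\frac{I-(I-c_iA_i)^{1/K_i}}{\eta_l}.$$
As $\delta\to0$, every $H_i$ tends to $I/(2\eta_l)$, so $\kappa\le1+\varepsilon$ for small $\delta$. Client $i$ uploads
$$\bigl(I-(I-\eta_lH_i)^{K_i}\bigr)\theta=c_iA_i\theta,$$
and normalization removes the factor $c_i$.

**Part (a).** For a cohort $S$, solve $\sum_{i\in S}\lambda_iz_i=(1,0,\dots,0)$. Then
$$\sum_{i\in S}\lambda_iA_i=I,\qquad\sum_{i\in S}\lambda_i\rho_i=-2.$$
The coefficients do not depend on $\delta$, and there are finitely many cohorts. For small $\delta$, we therefore have $\sum_{i\in S}\lambda_i\rho_i\|A_ix\|\le-\|x\|$ for all $S$ and $x$.

Let $\theta^q$ be the restriction of $\theta$ to group $q$, padded with zeros, and let $\rho(S)=\sum_{i\in S}\rho_i\le1$. Since $A_i$ is diagonal, the constraints for this group are
$$\langle A_i\theta^q,g\rangle=\rho_i\|A_i\theta^q\|/\rho(S),\qquad i\in S.\tag{A.1}$$
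Summing with coefficients $\lambda_i$ gives $\langle\theta^q,g\rangle\le-\|\theta^q\|$. Summing over groups gives $\langle\theta,g\rangle\le-\|\theta\|$. Lemma A.1 proves (a).

**Part (b).** If $x$ has at least $m$ nonzero coordinates, then $x,Dx,\dots,D^{m-1}x$ are independent by the Vandermonde determinant. Hence so are the vectors $A_ix$, $i\in S$. All constraint matrices at $\theta_0$ therefore have full row rank.

Let $\mathbb F$ be the countable subfield of $\mathbb R$ generated by the entries of $\theta_0$, $\rho$ and the $A_i$. All but countably many $\eta$ are transcendental over $\mathbb F$. Fix such an $\eta$. The field of formal complex Puiseux series in a variable $s$ is algebraically closed. The map that fixes $\mathbb F$ and sends $\eta$ to $s$ thus extends to an embedding $\iota$ of the algebraic closure of $\mathbb F(\eta)$ into that field.

We show by induction that $\theta_t$ and $\hat g_t$ have entries in this algebraic closure, that $\iota(\theta_t)$ is a power series with constant term $\theta_0$, and that $\iota(\hat g_t)$ is a power series with real constant term. This holds at $t=0$.

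Assume it holds at time $t$. In each group, the Gram determinant of the system (A.1) maps to a series whose constant term is the corresponding determinant at $\theta_0$. That term is nonzero, so the determinant at $\theta_t$ is nonzero.

The projection is computed by ring operations over $\mathbb F$, division by this determinant, and square roots of the quantities $\|A_i\theta_t^q\|^2$. Either square root of a power series with positive constant term is a power series with real, nonzero constant term. Hence $\iota(g_t^q)$ is a power series with real constant term. This constant vector is nonzero, since the right sides of (A.1) map to series with nonzero constant terms.

It follows that $\iota(\|g_t^q\|^2)$ has positive constant term, so the next reference $g_t^q/\|g_t^q\|$ has the required form. Finally, $\iota(\theta_{t+1})=\iota(\theta_t)-s\,\iota(g_t)$ has constant term $\theta_0$. This closes the induction for every sequence of cohorts. ∎

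*Proof of Corollary 4.4.* Apply Theorem 4.3 with $m=N$, $K_i=1$ and one group, and take $\theta_0$ with no zero coordinate. Replace each loss by $\sqrt{1+\theta^\top H_i\theta}-1$. These functions are nonnegative, convex and smooth, and their gradients are bounded. Their normalized gradients are unchanged, so the run is unchanged. The new objective satisfies
$$\|\nabla F(\theta)\|\ge\frac{\langle\nabla F(\theta),\theta\rangle}{\|\theta\|}\ge\frac{\mu\|\theta\|}{\sqrt{1+L\|\theta\|^2}},$$
where $\mu I\preceq H_i\preceq LI$. The right side increases with $\|\theta\|$, and $\|\theta_t\|\ge\|\theta_0\|$. ∎

### A.4 Equal and loss-dependent targets

*Proof of Theorem 4.5.* **Reduction.** It suffices to find a quadratic instance with $d\ge N$ and $\kappa<1+\varepsilon$, together with $\lambda$, such that
$$\sum_i\lambda_iH_i=0,\qquad\lambda^\top\varphi(\theta)\ne0\quad\text{whenever }\|\theta\|=1.\tag{A.2}$$
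The sphere is compact and connected. After possibly negating $\lambda$, we have $\lambda^\top\varphi\le-2\gamma$ on it for some $\gamma>0$.

Apply Lemma A.2 with $M=I$ and a sufficiently small $\delta\le\gamma$. The perturbed instance has $\kappa\le1+\varepsilon$, full rank almost everywhere, and $\lambda^\top\varphi\le-\gamma$ on the sphere. By homogeneity, every aligned direction satisfies
$$\delta\langle\theta,g\rangle=\lambda^\top\varphi(\theta)\le-\delta\|\theta\|^k.$$
Lemma A.1 gives the stated inequality. If $\|\theta_t\|$ were bounded, then $\|\theta_t\|^{k-1}$ would be bounded away from zero, forcing $\sum_t\eta_t<\infty$.

On the perturbed instance, $\theta$ lies in the row space of $J$. Hence $J^\dagger\ell=J^\dagger J\theta/2=\theta/2$, which verifies the remark about Polyak targets.

**Power laws.** Let $\tau>0$ be small. If $a+b\ne1$, take Hessians $I,I,I,(1+\tau)I$ and $\lambda=(1+\tau,0,0,-1)$. On the sphere,
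$$\lambda^\top\varphi=2^{-a}\bigl((1+\tau)-(1+\tau)^{a+b}\bigr)\ne0.$$

If $a+b=1$, then $b\ne0$. Let $A_1=\operatorname{diag}(1,\dots,d)$, let $A_2$ be the all-ones matrix, and let $A_3=-A_1-A_2$. These matrices have no common eigenvector. Take $H_j=I+\tau A_j$ for $j\le3$, $H_4=I$, and $\lambda=(1,1,1,-3)$. On the sphere, $\ell_1+\ell_2+\ell_3=3\ell_4$ and $n_4/\ell_4=2$, so
$$\lambda^\top\varphi=\sum_{j=1}^3\ell_j\bigl((n_j/\ell_j)^b-2^b\bigr).$$
By Cauchy–Schwarz, $n_j/\ell_j\ge2$, with equality only at eigenvectors of $A_j$. The sum therefore has the strict sign of $b$, proving (A.2).

**General rules.** Choose $\tau_0\in(0,1)$ with $(1+\tau_0)^2/(1-\tau_0)<1+\varepsilon$. For $\alpha>0$ and $0<\tau<\tau_0$, let
$$R(\alpha,\tau)=\alpha^{-1}\psi\bigl(\alpha/2,\ \alpha\sqrt{1+\tau^2}\bigr).$$
Suppose $R$ were constant. Then $\psi/\ell$ would be constant on the open cone $2\ell<n<2\sqrt{1+\tau_0^2}\,\ell$. Applying the scaling $(\ell,n)\mapsto(c^2\ell,cn)$ with $c$ near one would give $k=2$. Every positive pair can be scaled into this cone, so $\psi/\ell$ would be constant everywhere, contrary to assumption.

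Thus $R$ is not locally constant on its connected domain. Choose $(\alpha,\tau)$ and $(\alpha',\tau')$ with different values of $R$ and with $\alpha,\alpha'$ within a factor $1+\tau_0$.

In dimension $d=2^p$, take the standard anticommuting symmetric involutions
$$A_j=X^{\otimes(j-1)}\otimes Z\otimes I_2^{\otimes(p-j)},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
for $j=1,\dots,p$. For a unit vector $\theta$, put $x_j=\theta^\top A_j\theta$. Since $(\sum_jx_jA_j)^2=\|x\|^2I$, we have $\|x\|^2=\theta^\top(\sum_jx_jA_j)\theta\le\|x\|$. Hence $\|x\|\le1$.

Use $N=4p$ clients. Half have Hessians $\alpha(I\pm\tau A_j)$ and coefficients $\lambda_i=1/(2p\alpha)$. The others have Hessians $\alpha'(I\pm\tau'A_j)$ and coefficients $\lambda_i=-1/(2p\alpha')$. Then $\sum_i\lambda_iH_i=0$ and $\kappa<1+\varepsilon$. A client in the first half has
$$\ell_i=\tfrac\alpha2(1\pm\tau x_j),\qquad n_i=\alpha\sqrt{1+\tau^2\pm2\tau x_j},$$
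and the second half is analogous. These pairs lie in a compact subset of $(0,\infty)^2$ that does not depend on $p$.

At most $\sqrt p$ indices have $|x_j|>p^{-1/4}$. By continuity of $\psi$,
$$\lambda^\top\varphi(\theta)\longrightarrow R(\alpha,\tau)-R(\alpha',\tau')\ne0$$
uniformly over unit vectors as $p\to\infty$. For large $p$, (A.2) holds and $N\le d$. ∎

*Proof of Theorem 4.6.* Choose $H\succ0$ close to $I$ and a unit vector $x$ that is not an eigenvector of $H$. Put $e=Hx$. Since $x$ and $e$ are independent, some $y$ satisfies $\langle y,x\rangle>0>\langle y,e\rangle$. Every positive definite $M$ sufficiently close to $yy^\top$ then has $\langle Mx,e\rangle<0$. Since $d\ge3$, we can choose such an $M$ so that $e,H\theta,M\theta$ are independent at one point $\theta$, and hence almost everywhere.

Let $q(\theta)=\frac12\theta^\top H\theta$ and $h(\theta)=\langle e,\theta\rangle\sqrt{q(\theta)}$. The function $h$ is positively homogeneous of degree two and smooth away from zero, so its gradient is globally Lipschitz. Define
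$$f_1=q+\tau h,\qquad f_2=q-\tau h,\qquad f_3=q+\tfrac\delta2\theta^\top M\theta.$$
For small $\tau,\delta>0$, this instance lies in $\mathcal C$ and has $\kappa\le1+\varepsilon$. Fix such a $\tau$. For $\theta\ne0$, $\nabla h$ is $\sqrt q\,e$ plus a multiple of $H\theta$. The three gradients therefore have the same span as $e,H\theta,M\theta$.

On the unit sphere, the triangle inequality gives $(n_1+n_2)/2\ge\|H\theta\|$. Equality requires $H\theta$ to be parallel to $e$, that is, $\theta=\pm x$. On a neighborhood of $\pm x$, the quantity $\langle H\theta,M\theta\rangle$ is uniformly negative, so $n_3<\|H\theta\|$ there for small $\delta$. Outside that neighborhood, the triangle inequality has a uniform positive gap, while $n_3\to\|H\theta\|$ uniformly as $\delta\to0$.

For small $\delta$, compactness and homogeneity thus give $\gamma>0$ such that every aligned direction satisfies
$$\delta\langle M\theta,g\rangle=n_3-\tfrac12(n_1+n_2)\le-\gamma\|\theta\|_M.$$
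Lemma A.1 completes the proof with $c=\gamma/\delta$. ∎

### A.5 The imbalance threshold

*Proof of Theorem 4.7(a).* Put
$$V=\sqrt r\,f_2-f_1,\quad a=\sqrt r\,\mu-L>0,\quad b=\sqrt r\,L-\mu,\quad\bar\rho=\sqrt{\rho_1\rho_2}.$$
Then $V$ is $a$-strongly convex, $\frac a2\|\theta\|^2\le V(\theta)\le\frac b2\|\theta\|^2$, and $\beta=a/b\le1$. Every aligned direction satisfies $\|g\|\ge\rho_1\ge\bar\rho$ and
$$-\langle\nabla V,g\rangle=\rho_1n_1-\sqrt r\,\rho_2n_2\ge(\rho_1\mu-\sqrt r\,\rho_2L)\|\theta\|=\bar\rho a\|\theta\|.$$
Strong convexity gives
$$V(\theta_{t+1})\ge V(\theta_t)+\eta_t\bar\rho a\|\theta_t\|+\tfrac a2\eta_t^2\bar\rho^2.$$
Let $W_t=\sqrt{2V(\theta_t)/b}$, so that $\sqrt\beta\|\theta_t\|\le W_t\le\|\theta_t\|$. Then
$$W_{t+1}^2\ge W_t^2+2\beta\bar\rho\eta_tW_t+\beta\bar\rho^2\eta_t^2\ge(W_t+\beta\bar\rho\eta_t)^2.$$
Taking square roots and summing proves the claim. ∎

*Proof of Theorem 4.7(b).* Here $\kappa>1$. Identify $\mathbb R^4$ with $\mathbb C^2$, and take
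$$f_1(z,w)=\tfrac12(|z|^2+\kappa|w|^2),\qquad f_2(z,w)=\tfrac12(\kappa|z|^2+|w|^2).$$
At $\theta_0=(1,s)$ with small $s>0$,
$$\frac{\rho_1n_1}{\rho_2n_2}=r\sqrt{\frac{1+\kappa^2s^2}{\kappa^2+s^2}}\in(1/\kappa,\kappa).$$
The system $x+\kappa y=\rho_1n_1(\theta_0)$, $\kappa x+y=\rho_2n_2(\theta_0)$ therefore has a solution with $x,y>0$.

For small $\eta>0$, choose complex numbers $\zeta,\omega$ of a common modulus $\nu\in(0,1)$ with
$$\operatorname{Re}\zeta=1-\eta x,\qquad\operatorname{Re}\omega=1-\eta y/s^2.$$
Set $\theta_t=(\zeta^t,s\omega^t)$, $\eta_t=\nu^t\eta$ and $g_t=(\theta_t-\theta_{t+1})/\eta_t$. Then
$$\langle\nabla f_1(\theta_t),g_t\rangle=\nu^t(x+\kappa y)=\rho_1n_1(\theta_t),$$
and likewise $\langle\nabla f_2(\theta_t),g_t\rangle=\nu^t(\kappa x+y)=\rho_2n_2(\theta_t)$. The run is therefore aligned. Both complex coordinates stay nonzero, so the gradients are independent. Finally, $\|g_t\|$ is constant and $\|\theta_t\|=\nu^t\|\theta_0\|$. ∎

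*Proof of Corollary 4.8.* We use the following bound [15, Theorem II.13]. For $p\ge d$ and $u>0$, all singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.

Apply it to both clients with $u=\sqrt d$, and put $\xi=2/\sqrt{600}$. With probability at least $1-4e^{-d/2}$, both empirical covariance matrices have spectrum in $[(1-\xi)^2,(1+\xi)^2]$. On this event,
$$\kappa^2\le\left(\frac{1+\xi}{1-\xi}\right)^4<2\le r.$$
Both losses vanish at the true parameter, so Theorem 4.7(a) applies. ∎
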